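# The Effect of a Shared Task Direction on the In-Context Learning Plateau under Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training on diverse tasks is reported to shorten the loss plateau that precedes in-context learning (ICL). Kwon et al. explain this with linear attention and overlapping task subspaces: the overlap is learned first and gives the remaining directions a warm start. Their weights begin at multiples of the identity. This paper asks whether the warm start survives Gaussian initialization of scale $\alpha$. For $K$ subspaces of dimension $r$ in $\mathbb R^d$ that share one direction, we show that attention learns this direction with one of two circuits, which differ by exchanging the key and the value. Only one of them gives a warm start. For almost every initialization, an angle $\psi$ decides the outcome: (i) if $\psi<\pi/4$, training takes time $\Theta(1/\alpha)$, and (ii) if $\psi>\pi/4$, it stalls on a second plateau of length $\Theta(\alpha^{-2+2\cos(\psi)/K})$. We compute the probability of (ii) for large $K$ and fixed $r$. It tends to $1/2$ when $d$ is polynomial in $K$. In contrast, a single task with the same span is learned in time $\Theta(1/\alpha)$ with probability tending to one. Task diversity can therefore nearly square the training time.

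## 1 Introduction

Transformers can learn a function from examples placed in their prompt, an ability known as in-context learning [3]. During training, this ability tends to appear abruptly, after a long period in which the loss barely moves. Kim et al. [2] observed that mixing several tasks shortens this plateau. They proposed that the plateau is the time needed to learn a structure common to the tasks.

Kwon et al. [1] turned this proposal into a solvable model, in which one linear attention head is trained on regression vectors drawn from overlapping subspaces. For two subspaces, and using an ansatz, they find two stages. The overlap is learned in time $\Theta(1/\alpha)$. This enlarges a value weight that all directions use, so the other directions need only $O(\log(1/\alpha))$ further time. The plateau is up to 17% shorter than for a single task with the same span.

This explanation requires the overlap to be learned in a form that other directions can reuse. A head can correlate inputs with labels in two ways. In the *direct* circuit, the key reads the input and the value reads the label. In the *swapped* circuit, the key reads the label and the value reads the input. The swapped circuit can represent only one direction, so it seems irrelevant to a task of high rank. However, a mixture whose components share one direction initially looks like a task of rank one. This raises our question: *which circuit learns the shared direction, and what does the choice cost?*

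The closest analyses exclude the swapped circuit from the start. The identity initialization of [1] does so, as do the zero blocks imposed by Zhang, Frei and Bartlett [4] and Zhang et al. [5], and the fixed value matrix of Bai and Huang [6]. Lu et al. [7] study invariants and critical points of related flows. For general homogeneous networks, Kumar and Haupt [10] follow gradient flow from small initialization to its first saddle after the origin, building on [8] (see also [9]). They assume an isolated escape direction and leave the later evolution open. We use their idea of a limiting escape path. Here the escape directions form a continuum, and our main concern is the time spent at the next saddle, which can be degenerate.

> **Summary of Contributions**
>
> - **Task Diversity Can Delay Convergence (Section 3).** We analyze both plateaus for almost every initialization, with all weights trained and no ansatz. After the swapped circuit, the second plateau is polynomially longer than the first, and we find its exact exponent.
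> - **Task Diversity Makes the Slow Circuit Likely (Section 4).** We derive an arctangent law for the probability of the swapped circuit. This probability reaches $1/2$ with many tasks. A single task of high rank avoids the delay with probability tending to one.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change between lines, and $\asymp$ denotes equality up to such constants.

## 2 Background and Problem Setup

### 2.1 Single-Layer Linear Attention

We use the model of [1]. A prompt has inputs $x_j\sim\mathcal N(0,I_d)$ and labels $y_j=w^\top x_j+\mathcal N(0,\sigma_0^2)$. Let $Z$ have rows $(x_j^\top,y_j)$ for $j\le n$, and let $D=d+1$. The prediction at a query $x$ is
$$\hat y=\tfrac1n\,(x^\top,0)\,W_QW_K^\top Z^\top Z\,W_Ve_D,\qquad W_Q,W_K,W_V\in\mathbb R^{D\times D}.$$
The weights that affect it are $\theta=(Q,W,u,v)$, where:

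- $Q$ consists of the first $d$ rows $q_1,\dots,q_d$ of $W_Q$;
- $W=W_K$ has first $d$ rows $k_1,\dots,k_d$, which form $W_x$, and last row $\ell$;
- $W_Ve_D=(u,v)\in\mathbb R^d\times\mathbb R$.

Thus $W_x$ and $u$ read inputs, while $\ell$ and $v$ read labels.

### 2.2 Training Task Diversity

**Definition 1** (after [1]). A *task* on a subspace with orthonormal basis $U$ draws $w\sim\mathcal N(0,UU^\top/\kappa)$, where $\kappa>0$ is any normalization. Put $\Sigma=\kappa\,\mathbb E[ww^\top]$.

(i) **With diversity.** We draw uniformly from $K\ge2$ tasks of rank $r\ge2$, whose subspaces share one line and are otherwise orthogonal. In suitable coordinates,
$$\Sigma=\operatorname{diag}(1,\gamma I_m,0),\qquad \gamma=1/K,\qquad m=K(r-1)<d.$$

(ii) **Without diversity.** We draw from one task of rank $p\le d$, so $\Sigma=\operatorname{diag}(I_p,0)$.

The baseline of [1] is (ii) with $p=m+1$. We write $\sigma_1,\dots,\sigma_d$ for the diagonal entries of $\Sigma$.

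As in [1], we take $n\to\infty$ and run gradient flow. The loss is $L=\frac\kappa2\big(\lim_n\mathbb E(y-\hat y)^2-\sigma_0^2\big)$, whose prefactor only sets the unit of time. The flow is
$$\dot\theta=-\nabla L(\theta),\qquad\theta(0)=\alpha\theta_0,$$
where $\theta_0$ has independent standard Gaussian entries. Let $T_\alpha(l)$ be the first time at which $L\le l$. We always send $\alpha\to0$ with $\theta_0$ and the dimensions fixed.

## 3 Task Diversity Can Delay Convergence

### 3.1 Gradient Flow Training Trajectory

We first write the loss with no blocks removed. Define
$$B=QW_x^\top,\qquad\beta=Q\ell,\qquad M=vB+\beta u^\top,\qquad z=Bu+\mu v\beta,$$
where $\mu=\mathbb E|w|^2+\sigma_0^2$. Let $\nu=\kappa\operatorname{Var}|w|^2>0$.

**Proposition 1.** *The loss is*
$$L=\tfrac12|(I-M)\Sigma^{1/2}|^2+\tfrac\kappa2|z|^2+\tfrac\nu2v^2|\beta|^2.\tag{1}$$
*With $R=(I-M)\Sigma$ and $G=[\,vR-\kappa zu^\top,\ \ Ru-\kappa\mu vz-\nu v^2\beta\,]\in\mathbb R^{d\times D}$, the flow is*
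$$\begin{aligned}\dot Q&=GW,&\dot u&=R^\top\beta-\kappa B^\top z,\\ \dot W&=G^\top Q,&\dot v&=\langle R,B\rangle-\kappa\mu\beta^\top z-\nu v|\beta|^2.\end{aligned}\tag{2}$$
*It conserves $Q^\top Q-W^\top W$ and $|Q|^2-|u|^2-v^2$.*

The two terms of $M$ are the direct and swapped circuits. Identity initialization keeps $u=\beta=0$, which removes the second.

In the diverse setting, the loss at the origin is $L_0=r/2$. Learning only the shared direction lowers it to $L_1=(r-1)/2$. For a unit vector $\mathsf e\in\mathbb R^D$, two critical points attain this value:
$$\theta_{\rm dir}:\ q_1=k_1=\mathsf e,\ v=1;\qquad\qquad\theta_{\rm sw}:\ q_1=\ell=\mathsf e,\ u_1=1.$$
All other weights are zero. The two points make the same prediction on every prompt.

### 3.2 Main Result: Convergence-Time Dichotomy

Near the origin, $L=L(0)-N+O(|\theta|^6)$, where
$$N(\theta)=\sum_i\sigma_i\langle q_i,\ vk_i+u_i\ell\rangle.\tag{3}$$
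We call $\dot\theta=\nabla N$, started at $\theta_0$, the *cubic flow*.

**Theorem 1.** *Consider the diverse setting with any $K,r\ge2$. For almost every $\theta_0$, the cubic flow blows up at a finite time $t_*$, and the limit*
$$\psi=\lim_{t\to t_*}\arctan|u_1/v|$$
*exists and lies in $(0,\pi/2)\setminus\{\pi/4\}$. For every sufficiently small $\delta>0$, both $\alpha T_\alpha(L_0-\delta)$ and $\alpha T_\alpha(L_1+\delta)$ tend to $t_*$ as $\alpha\to0$. Moreover:*

*(i) **Direct circuit.** If $\psi<\pi/4$, then $T_\alpha(\delta)=T_\alpha(L_1+\delta)+O(\log(1/\alpha))$.*

*(ii) **Swapped circuit.** If $\psi>\pi/4$, then*
$$T_\alpha(L_1-\delta)=\Theta\big(\alpha^{-2+2\cos(\psi)/K}\big).$$

*Both cases have positive probability.*

Case (i) proves the two-stage picture of [1] from random weights and for any $K$. In case (ii) the exponent exceeds $2-\sqrt2/K>1.29$, so the second stage dominates even for two tasks. Since $T_\alpha(\delta)\ge T_\alpha(L_1-\delta)$, this is also a lower bound on the total training time.

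### 3.3 Why the Swapped Circuit Gives No Warm Start

We sketch the mechanism here. Appendix A contains the proof.

The first term of (3) is unchanged when $(v,u_1)$ and $(k_1,\ell)$ are rotated together. The weights can therefore leave the origin in any blend of the two circuits, and $\psi$ records the blend. The last two terms of (1) then force a choice. It is determined by the sign of $\cos2\psi$.

While the shared direction grows from size $\alpha$ to size $1$, the individual directions grow at $\gamma\cos\psi$ times its rate. They reach the saddle with amplitude $\lambda\asymp\alpha^{1-\gamma\cos\psi}$, and afterwards obey $\dot\lambda\approx\gamma v\lambda$.

At $\theta_{\rm dir}$ we have $v=1$, so this growth is exponential. At $\theta_{\rm sw}$ the key already reads labels. A nonzero $v$ then multiplies labels by labels, which injects the fluctuations of $|w|^2$ into the prediction. The resulting penalty holds $v$ near $\gamma\lambda^2/(2\nu)$. Hence $\dot\lambda\asymp\lambda^3$, and escape takes time of order $\lambda^{-2}$.

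## 4 Task Diversity Makes the Slow Circuit Likely

### 4.1 Many Tasks Select the Circuit by a Fair Coin

The next result gives the probability of case (ii).

**Theorem 2.** *Fix $r\ge2$, and let $K\to\infty$ with $\log d=O(K)$. Then*
$$\mathbb P(\psi>\pi/4)=\frac2\pi\arctan\!\big(d^{-(r-1)/(4K)}\big)+o(1).$$
*In particular, the probability tends to $1/2$ when $\log d=o(K)$.*

Every task direction contributes to the growth of $v$, whereas only the shared direction drives $u_1$. This gives $v$ an advantage by the factor $d^{(r-1)/(4K)}$. Adding tasks dilutes the individual directions and removes the advantage. Thus the amplification of shared structure, which produces the speedup in [1], also exposes the model to the slow circuit.

### 4.2 A Single Task Avoids the Delay

**Theorem 3.** *Consider one task of rank $p$. With probability tending to one as $p\to\infty$, uniformly in $d\ge p$, there is $t_*\in(0,\infty)$ such that $\alpha T_\alpha(\delta)\to t_*$ for every $\delta\in(0,p/2)$.*

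Take $p=m+1$, with $K$ large and $d$ polynomial in $K$. On nearly half of all initializations, the mixture then needs time at least of order $\alpha^{-2+\sqrt2/K}$, while the baseline of [1] needs $\Theta(1/\alpha)$.

Taking $p=r$ gives the comparison made by Kim et al. [2]. For large fixed $r$, each component alone is learned in time $\Theta(1/\alpha)$ with probability close to one. Their mixture stalls with probability close to $1/2$.

## 5 Conclusion

We showed that the benefit of learning shared structure depends on the circuit that learns it. Two saddles with identical predictions lead to logarithmic and polynomial waiting times, and task diversity can make them equally likely.

The results concern one linear head, infinite prompts and a one-dimensional overlap. They depend on the mixture only through its moments in (1). We do not treat larger overlaps, several heads or softmax attention. In case (ii) we determine when the second plateau ends, but not the trajectory afterwards.

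---

# Appendix

We use four standard facts (F1)–(F4) and a stability estimate, Lemma 5. All are stated in Appendix C. An extremum is *nondegenerate* if the nearby extrema form a manifold and the Hessian is definite normal to it.

## A Deferred Proofs from Section 3

Constants in this appendix may depend on the data and on $\theta_0$, but not on $\alpha$.

### A.1 Proof of Proposition 1

As $n\to\infty$, the matrix $Z^\top Z/n$ tends to $\begin{pmatrix}I&w\\w^\top&|w|^2+\sigma_0^2\end{pmatrix}$. Hence
$$\hat y\to x^\top\big(Mw+z+v(|w|^2-\mathbb E|w|^2)\beta\big)\quad\text{in mean square.}$$
Since $w$ is symmetric, the functions $w$, $1$ and $|w|^2-\mathbb E|w|^2$ are orthogonal. This gives (1), and differentiation gives (2).

The first conservation law follows directly from (2). The second follows from the invariance of $L$ under $(Q,u,v)\mapsto(cQ,u/c,v/c)$. ∎

The loss is also invariant under negating $(W_x,v)$, negating $(\ell,u)$, or negating any triple $\zeta_i=(q_i,k_i,u_i)$. In particular, with $\zeta=(\zeta_i)_{i\ge2}$, the subspace $\{\zeta=0\}$ is invariant under the flow.

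### A.2 Leaving the Origin

Write $\theta=\rho\omega$ with $|\omega|^2=3$. Let primes denote derivatives in the time $s=\int\rho\,dt$. The flow becomes a smooth system in $(\rho,\omega)$:
$$\omega'=\nabla N(\omega)-N(\omega)\omega+O(\rho^3),\qquad\rho'=\big(N(\omega)+O(\rho^3)\big)\rho.\tag{4}$$
For the cubic flow the error terms are absent, and $\omega$ performs gradient ascent on the sphere.

**Lemma 1.** *In both settings of Definition 1, for almost every $\theta_0$, the cubic flow blows up at a finite time $t_*$ and $\omega$ converges to a maximizer $\omega_*$ of $N$. Every maximizer satisfies*
$$N=|Q|=v^2+|u|^2=1,\qquad W_x=vQ,\qquad\ell=Q^\top u,$$
*and has $\zeta_i=0$ whenever $\sigma_i<1$. Either $u=0$ or $Q$ has rank one.*

*Proof.* Triples with $\sigma_i=0$ are constant, so we first omit them. By (F1) and (F2), for almost every start, $\omega$ converges to a point where $\nabla N=N\omega$ and the Hessian $H=\nabla^2N$ satisfies $H\preceq NI$ on $\omega^\perp$.

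Since $\operatorname{tr}H=0$ and $H\omega=2N\omega$, the trace of $H$ on $\omega^\perp$ is $-2N$. This excludes $N<0$. If $N=0$, it forces $H=0$. Every coordinate of $\omega$ appears, times some $\sigma_i$, as an entry of $H$, so this is also impossible.

Thus $N>0$. Pairing $\nabla N=N\omega$ with each block gives $|Q|^2=|W|^2=|u|^2+v^2=1$ and $|\ell|=|u|$. For fixed $(v,\ell)$, write
$$N=\tfrac12\sum_i\sigma_i\zeta_i^\top J\zeta_i .$$
The symmetric matrix $J$ has norm and top eigenvalue $\sqrt{v^2+|\ell|^2}=1$. Criticality says $\sigma_iJ\zeta_i=N\zeta_i$, so every positive critical value is at most $1$.

If $N<1$, a top eigenvector of $J$ is orthogonal to $\zeta_1$. Placed in the first triple, it violates $H\preceq NI$. So $N=1$, and $\zeta_i=0$ whenever $\sigma_i<1$. Criticality in $W$ gives $W_x=vQ$ and $\ell=Q^\top u$. If $u\ne0$, then $|Q^\top u|=|u|$ and $|Q|=1$ force rank one.

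Finally, $\rho'/\rho\to1$, so $t_*=\int ds/\rho$ is finite. The omitted triples vanish in the limiting direction. ∎

We next check nondegeneracy. Consider the form $q^\top Px$ on $|q|^2+|P|^2+|x|^2=3$. Its maximizers are $P=qx^\top$ with $q,x$ unit vectors. At $q=e_1$, $x=e_1$, its Hessian splits into:

- a block on $(q_1,P_{11},x_1)$ with eigenvalues $2,-1,-1$, the first being radial;
- blocks on $(q_j,P_{j1})$ and $(x_j,P_{1j})$ for $j\ge2$, with eigenvalues $\pm1$;
- a zero block.

The multiplicity of the eigenvalue $1$ equals the dimension of the set of maximizers. They are therefore nondegenerate.

In the diverse setting, the first term of (3) has this form with $P=[k_1,\ell]$ and $x=(v,u_1)$. The other Hessian blocks are $\sigma_iJ$, of norm less than one. So all maximizers are nondegenerate. After applying the sign symmetries, $\omega_*$ is
$$q_1=\mathsf e,\quad k_1=\cos\psi\,\mathsf e,\quad\ell=\sin\psi\,\mathsf e,\quad v=\cos\psi,\quad u_1=\sin\psi,\quad\zeta=0.$$
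By (F3), almost surely $\psi\notin\{0,\pi/4,\pi/2\}$, and every open interval of angles has positive probability.

**Lemma 2.** *Suppose $\omega_*$ is nondegenerate. Fix a small $\rho_0>0$, and let $t_\alpha$ be the first time the full flow has $\rho=\rho_0$. Up to that time,*
$$\rho\asymp\alpha e^s,\qquad|\omega-\omega_*|\le C(e^{-cs}+\rho^3).\tag{5}$$
*Moreover, $\alpha t_\alpha\to t_*$, and $\theta(t_\alpha+\cdot)$ converges locally uniformly to a trajectory $\Gamma$ that leaves the origin in the direction $\omega_*$. Every invariant linear subspace containing $\omega_*$ contains $\Gamma$.*

*Proof.* The direction of the cubic flow converges exponentially in $s$. Up to $s=c_1\log(1/\alpha)$, with $c_1$ small, Grönwall's inequality keeps the two directions within $\alpha^c$ of each other.

Afterwards, while $\omega$ stays near $\omega_*$, we have $\rho'\ge\rho/2$ and so $\int\rho^3ds\le\rho^3$. Lemma 5 with $F=1-N$ gives $|\omega-\omega_*|\le C(\alpha^c+\rho^3)$. Hence $\omega$ does stay near $\omega_*$ until $\rho=\rho_0$.

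The whole interval has $s$-length $O(\log(1/\alpha))$, so $|\omega-\omega_*|$ has bounded integral. Then (4) gives $\rho\asymp\alpha e^s$. Since this implies $\alpha\le Ce^{-s}$, we obtain (5). Dominated convergence gives $\alpha t_\alpha=\int(\alpha/\rho)\,ds\to t_*$.

Any subsequential limit of the shifted trajectories satisfies $|\omega-\omega_*|\le C\rho^3$. It therefore converges exponentially to the equilibrium $(0,\omega_*)$ of (4) in backward $s$-time. The only unstable direction there is the $\rho$-axis. By (F4), the limit is unique and lies in each stated subspace. ∎

### A.3 The Choice of Circuit

For the rest of Appendix A we work in the diverse setting.

**Lemma 3.** *The trajectory $\Gamma$ converges to $\theta_{\rm dir}$ if $\psi<\pi/4$, and to $\theta_{\rm sw}$ if $\psi>\pi/4$.*

*Proof.* By Lemma 2, $\Gamma$ lies in the invariant subspace where $\zeta=0$ and $(q_1,k_1,\ell)=(a\mathsf e,b_1\mathsf e,b_0\mathsf e)$. Put $x=(b_1,b_0)$, $y=(u_1,v)$ and $A=a(xy^\top+yx^\top)$. Then $L-L_1$ equals
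$$\Phi(A)=\tfrac12(1-A_{12})^2+\tfrac\kappa8(A_{11}+\mu A_{22})^2+\tfrac\nu8A_{22}^2.$$
This is a strictly convex quadratic on symmetric matrices, minimized at $A^*=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

Since $L<L_0$ on $\Gamma$, we have $A_{12}>0$. The conserved quantities vanish on $\Gamma$, so $a=|x|=|y|>0$ and $|A|\ge a^3$. Thus $\Gamma$ is bounded and converges by (F1). At the limit we still have $L<L_0$, so $A_{12}>0$ and $a>0$.

Put $S=-2\nabla\Phi$ and $p_\pm=x\pm y$. Then
$$p_+\perp p_-,\qquad\dot p_\pm=\pm aSp_\pm,\qquad A=\tfrac a2(p_+p_+^\top-p_-p_-^\top).$$
The determinant $\Delta=b_1v-b_0u_1$ satisfies $|\Delta|=|p_+||p_-|/2$. It initially has the sign of $\cos2\psi$. Because $p_\pm$ solve linear equations, they never vanish, and $\Delta$ keeps its sign.

At the limit, $Sp_\pm=0$. Suppose that $p_-=0$ there. Then $S=\lambda nn^\top$ for a unit vector $n\perp p_+$, and $A_{12}>0$ implies $n_1n_2<0$. Since $A\ne A^*$, convexity gives
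$$0<\langle S,A^*-A\rangle=2\lambda n_1n_2,$$
so $\lambda<0$. By orthogonality, $p_-/|p_-|\to\pm n$. Hence $\frac d{dt}\log|p_-|\to-a\lambda>0$, contradicting $p_-\to0$. If instead $p_+=0$, the same argument with $n\perp p_-$ gives $n_1n_2>0$, $\lambda>0$ and $\frac d{dt}\log|p_+|\to a\lambda>0$, again a contradiction.

So $S=0$ and $A=A^*$ at the limit, where $b_1u_1=b_0v=0$. Recall that $b_1v+b_0u_1>0$ along $\Gamma$. If $\Delta>0$, then $b_1v>|b_0u_1|$ throughout, and the limit has $a=b_1=v=1$. If $\Delta<0$, then $b_0u_1>|b_1v|$ throughout, and the limit has $a=b_0=u_1=1$. ∎

### A.4 The Amplitude of the Individual Directions

We separate the rank-one part of the weights with a moving frame. From a fixed large value of $s$ onwards, $q_1\ne0$. Let $\mathsf e=q_1/|q_1|$, and let the columns of $E$ be an orthonormal basis of $\mathsf e^\perp$, transported by $\dot E=-\mathsf e\dot{\mathsf e}^\top E$. Define
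$$a=Q\mathsf e,\qquad\binom b{b_0}=W\mathsf e,\qquad\eta=(a,b,b_0,u,v),\qquad\xi=(\bar Q,\bar W)=(QE,WE).$$
The rows of $\xi$ are $\bar q_i,\bar k_i,\bar\ell$, with $\bar q_1=0$. Since $QW^\top=a(b^\top,b_0)+\bar Q\bar W^\top$, the loss depends on $\xi$ only through $\bar Q\bar W^\top$. With $\chi=E^\top\dot{\mathsf e}=\bar W^\top G^\top e_1/a_1$, equation (2) becomes
$$\dot{\bar Q}=G\bar W-a\chi^\top,\qquad\dot{\bar W}=G^\top\bar Q-\binom b{b_0}\chi^\top,\qquad\dot\eta=-\nabla_\eta L+(\bar Q\chi,\bar W\chi,0).\tag{6}$$

Split $\xi$ orthogonally as $(X,Y)$. The matrix $X$ has rows $(\bar q_i+\bar k_i)/\sqrt2$ for $2\le i\le m+1$. The part $Y$ holds the corresponding differences, the rows with $i>m+1$, and $\bar k_1,\bar\ell$.

Write the first two equations of (6) as $\dot\xi=\mathcal A\xi$, treating $G$ and $\eta$ as coefficients. Let $\mathcal A^0$ be the operator obtained by setting $\zeta=0$ in these coefficients. When $\zeta=0$, row $i\ge2$ of $G$ is $\sigma_ive_i^\top$, and row $1$ is supported on columns $1$ and $D$. Hence $\mathcal A^0$ preserves the splitting and multiplies $X$ by $\gamma v$. Also $\|\mathcal A-\mathcal A^0\|\le C|\zeta|$ whenever $\rho\le C$ and $a_1\ge c\rho$.

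Suppose that, from some time $t_0$ on, $v>0$ and $\langle Y,\mathcal A^0Y\rangle\le\frac12\gamma v|Y|^2$ for all $Y$. Put $\Lambda=\gamma\int_{t_0}^tv$ and $\mathcal E=\exp(C\int_{t_0}^t|\zeta|)-1$. Grönwall's inequality and variation of constants give
$$|e^{-\Lambda}X-X(t_0)|\le\mathcal E|\xi(t_0)|,\qquad e^{-\Lambda}|Y|\le e^{-\Lambda/2}|Y(t_0)|+\mathcal E|\xi(t_0)|.\tag{7}$$

The hypothesis of (7) holds in two regions.

- *For $\omega$ near $\omega_*$ and $\rho$ small.* Here $G=\Sigma[vI,u]+O(\rho^4)$. In the direction $\omega_*$, the leading part of $\mathcal A^0$ acts on the three pieces of $Y$ as $-\gamma v$, as $0$, and as $-\rho$ times the orthogonal projection onto $(\cos\psi,\sin\psi)$.
- *Near $\theta_{\rm dir}$.* At that point the three actions are $-\gamma$, $0$ and $0$.

**Lemma 4.** *For almost every $\theta_0$ there is a matrix $\Xi$ of rank $m$ such that, for each fixed $t\ge0$, the weights at time $t_\alpha+t$ satisfy*
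$$|X|\asymp\alpha^{1-\gamma\cos\psi},\qquad X/|X|\to\Xi/|\Xi|,\qquad|Y|/|X|\to0,\qquad|\zeta|=O(\alpha^{1-\gamma}).$$

*Proof.* First consider the cubic flow, for which $G=\Sigma[vI,u]$. Since $\omega$ converges exponentially, $\int|\zeta|\,dt<\infty$. Applying (7) from later and later times shows that $e^{-\Lambda}\xi$ converges to some $(\Xi,0)$.

To see that $\Xi$ has full rank, put $\varrho=|\eta|/\sqrt3$ and $\hat\eta=\eta/\varrho$. Write $\xi/\varrho=j\tilde\xi$, where $j$ is an arbitrary positive constant times $e^\Lambda/\varrho$. In the time $\int\varrho\,dt$, these variables obey the smooth autonomous system
$$\hat\eta'=\nabla N_0-N_0\hat\eta+O(j^2),\qquad j'=\big(\gamma\hat v-N_0+O(j^2)\big)j,\qquad\tilde\xi'=(\mathcal A(\hat\eta)-\gamma\hat v)\tilde\xi,$$
where $N_0(\hat\eta)$ is $N$ at $\xi=0$.

Consider the equilibria at which $\hat\eta$ is a maximizer with $\hat v>0$, $j=0$, $\tilde Y=0$, and $\tilde X$ is arbitrary. The linearization there is block triangular. Its eigenvalues normal to this manifold are negative: for $\hat\eta$ by the Hessian computation after Lemma 1, for $j$ because $\gamma\hat v<1$, and for $\tilde Y$ by the first item above. By (F3), the starting points whose limit $\tilde X\in\mathbb R^{m\times d}$ is rank deficient form a null set. The rank does not depend on the constant in $j$. Fubini's theorem, followed by pulling back along the cubic flow from rational times, gives rank $m$ for almost every $\theta_0$.

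Now consider the full flow. Since $\{\zeta=0\}$ is invariant,
$$\tfrac d{dt}|\zeta|\le\big(\gamma\sqrt{v^2+|\ell|^2}+C\rho^4\big)|\zeta|.$$
By (5), $|\zeta|\le C\alpha e^{\gamma s}$ up to $t_\alpha$. The integral of $|\zeta|\,dt$ from $s=s_0$ to that time is therefore $O(e^{-(1-\gamma)s_0})$. Also by (5),
$$\Lambda(t_\alpha)=\gamma\cos\psi\,\log(1/\alpha)+O(1).$$
At fixed $s_0$, the point $\theta/\alpha$ tends to the cubic solution. Apply (7) from $s_0$, let $\alpha\to0$, and then let $s_0\to\infty$. This proves the claims at $t=0$.

On a further bounded interval, $a_1$ stays bounded below and $|\zeta|=O(\alpha^{1-\gamma})$. So $\mathcal A-\mathcal A^0\to0$ there, and the claims persist. ∎

### A.5 Proof of Theorem 1

The claims about $t_*$ and $\psi$ were proved in A.2. Along $\Gamma$ the loss falls from $L_0$ to $L_1$. Hence $T_\alpha(L_0-\delta)$ and $T_\alpha(L_1+\delta)$ both equal $t_\alpha+O(1)$, and Lemma 2 gives their limits.

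Let $F(\eta)=L(\eta,0)-L_1$ and $\hat a=a/|a|$. Completing the square in (1) gives
$$2F=\sum_{i\ge2}(1-\sigma_i)\hat a_i^2+\big|\Sigma^{1/2}\big(|a|(vb+b_0u)-\hat a\big)\big|^2+\kappa|a|^2z_0^2+\nu|a|^2v^2b_0^2,\tag{8}$$
where $z_0=b^\top u+\mu vb_0$.

Let $\eta_{\rm dir}$ and $\eta_{\rm sw}$ be the coordinates of the two saddles. At $\eta_{\rm sw}$, the functions squared in (8) have, up to nonzero factors, the differentials
$$da_i\ \ (i\ge2),\qquad da_1+db_0+du_1,\qquad du_i-da_i\ \ (2\le i\le m+1),\qquad db_1+\mu\,dv,\qquad dv.$$
These are independent, so $\eta_{\rm sw}$ is a nondegenerate minimum of $F$. So is $\eta_{\rm dir}$, because $F$ is symmetric under $(b,b_0)\leftrightarrow(u,v)$. By (6), $\dot\eta=-\nabla F+O(|\xi|^2)$, and Lemma 5 applies near both points.

#### Case (i): the direct circuit

Choose a fixed $t$ with $\Gamma(t)$ close to $\theta_{\rm dir}$. Let $t_1=t_\alpha+c_1\log(1/\alpha)$ with $c_1$ small. Near the saddle, $\xi$ and $\zeta$ grow at most at a fixed exponential rate. By Lemmas 4 and 5, they remain $O(\alpha^c)$ on $[t_\alpha+t,t_1]$, and $\sqrt F=O(\alpha^c)$ at $t_1$. Since $t$ can be arbitrarily large, Lemma 5 also gives $\eta(t_1)\to\eta_{\rm dir}$.

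Fix a small $\delta_1$, and let $t_2$ be the first later time with $|X|=\delta_1$. As long as $|Y|\le|X|$ and $\eta$ is near $\eta_{\rm dir}$, we have $\frac d{dt}\log|X|\ge\gamma/2$. The elapsed time is then $O(\log(1/\alpha))$, and Lemma 5 gives
$$|\eta-\eta(t_1)|\le C(\alpha^c+|X|^2).$$
Hence $|\zeta|\le C(\alpha^c+|X|)$ and $\int|\zeta|\le C\delta_1+o(1)$. By (7), both $|Y|/|X|$ and the distance from $X/|X|$ to $\Xi/|\Xi|$ are at most $C\delta_1+o(1)$. So for small $\delta_1$ the two assumptions persist until $t_2$.

Let $\theta^\circ$ be a limit point of $\theta(t_2)$ as $\alpha\to0$. Its matrix $X$ has rank $m$. By the bounds above and $|\dot{\mathsf e}|\le C|\xi|$, its backward trajectory converges exponentially to $\theta_{\rm dir}$, for some $\mathsf e$. The unstable directions there are exactly the $X$-directions. They lie in the invariant subspace
$$u=0,\quad\ell=0,\quad W_x=Q,\quad q_1\parallel\mathsf e,\quad q_i\perp\mathsf e\ \ (i\ge2),\quad q_i=0\ \ (i>m+1).$$
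By (F4), $\theta^\circ$ lies in this subspace. A singular value decomposition of rows $2,\dots,m+1$ reduces its flow to the diagonal system of [1]:
$$\dot\lambda_i=\sigma_i(1-v\lambda_i^2)v\lambda_i,\qquad v^2=\sum\lambda_i^2,\qquad L=\tfrac12\sum\sigma_i(1-v\lambda_i^2)^2.\tag{9}$$
Here $i$ ranges over $\sigma_i>0$, and $v$ and all $\lambda_i$ are positive.

Such a solution is bounded, because the loss bounds $v^3=\sum v\lambda_i^2$. It converges by (F1). The limit has $v>0$, since $L<L(0)$. No $\lambda_i$ tends to zero, since a small $\lambda_i$ increases. Therefore $L\to0$ along (9).

This holds for every limit point $\theta^\circ$, so $T_\alpha(\delta)\le t_2+O(1)=t_\alpha+O(\log(1/\alpha))$.

#### Case (ii): the swapped circuit

Fix a small $\epsilon$, and work in the region $|\eta-\eta_{\rm sw}|\le\epsilon$, $\alpha^{3/2}\le|\xi|\le\epsilon$. The constants in the error terms of Steps 1–3 do not depend on $\epsilon$. Put $y=\sqrt F+|\xi|^2$ and $\Sigma'=\Sigma-e_1e_1^\top$.

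**Step 1: local equations.** On the manifold $\mathcal Z=\{F=0\}$, with $\xi=0$, equation (8) gives
$$v=0,\qquad z=0,\qquad a\parallel e_1,\qquad R=\Sigma',\qquad\Sigma'u=0.$$
Hence $G=0$ there. Throughout the region, each of
$$v,\quad z_0,\quad z,\quad a_i\ (i\ge2),\quad R-\Sigma',\quad G,\quad\dot\eta$$
is therefore $O(y)$, and $|\dot\xi|\le Cy|\xi|$. Also $b$, $u-e_1$, $\beta-e_1$ and $y$ are $O(\epsilon)$.

The first conservation law gives $\bar Q^\top a-\bar W_x^\top b-b_0\bar\ell=O(\alpha^2)$. Since $\bar q_1=0$, for small $\alpha$ we get
$$|\bar\ell|\le C\epsilon|\xi|.\tag{10}$$

Next, $z_1=a_1z_0$, and $z_i=\langle\bar q_i,\bar k_1\rangle+O(\epsilon y)$ for $i\ge2$. The first $d$ columns of $G$ equal $v\Sigma'-\kappa ze_1^\top+O(\epsilon y)$. Substituting into (6) and using (10) gives, up to errors $O(\epsilon y|\xi|)$,
$$\dot{\bar q}_i=\sigma_iv\bar k_i-\kappa\langle\bar q_i,\bar k_1\rangle\bar k_1,\qquad\dot{\bar k}_i=\sigma_iv\bar q_i\quad(i\ge2),\qquad\dot{\bar k}_1=-\kappa\bar Q^\top\bar Q\bar k_1.\tag{11}$$

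Put $h=\sum_{i\ge2}\sigma_i\langle\bar q_i,\bar k_i\rangle$. We have $\langle R,B\rangle=h+O(\epsilon y)$ and $\dot b_1=-\kappa z_0+O(\epsilon y)$. Thus
$$\dot v=h-\kappa\mu z_0-\nu v+O(\epsilon y),\qquad\tfrac d{dt}(z_0-\mu v)=-\kappa z_0+O(\epsilon y).\tag{12}$$
In the variables $(v,z_0-\mu v)$, the main part of (12) is the gradient flow of the strictly convex quadratic $\frac\kappa2z_0^2+\frac\nu2v^2-hv$. Its minimizer has $v=h/\nu$.

Finally, let $\pi$ be the nearest-point projection onto $\mathcal Z$. By (6),
$$\dot\eta=-\nabla F+\nabla_\eta\langle G(\eta,0),\bar Q\bar W^\top\rangle+O(y^2).$$
On $\mathcal Z$, the derivative of $\pi$ annihilates the range of $\nabla^2F$. It also annihilates the second term, because $G(\cdot,0)$ vanishes on $\mathcal Z$. Therefore
$$\big|\tfrac d{dt}\pi(\eta)\big|\le Cy^2.\tag{13}$$

**Step 2: the transient.** Choose a fixed $t$ with $\Gamma(t)$ well within distance $\epsilon$ of $\theta_{\rm sw}$. Put $t_1=t_\alpha+\log^2(1/\alpha)$. On $[t_\alpha+t,t_1]$, while $|\xi|$ stays within a factor of two of its starting value, Lemma 5 gives
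$$\int y\le C|\Gamma(t)-\theta_{\rm sw}|+o(1).$$
Up to a constant, this bounds both the motion of $\eta$ and the relative change of $\xi$, so the condition persists. Since $t$ can be arbitrarily large, Lemma 4 shows that at time $t_1$,
$$\eta\to\eta_{\rm sw},\qquad|Y|/|X|\to0,\qquad|X|\asymp\alpha^{1-\gamma\cos\psi}.\tag{14}$$

In the region, $\log|\xi|$ changes at rate $O(\epsilon)$, which is slower than the relaxation in Lemma 5 and in (12). A waiting time of $\frac12\log^2(1/\alpha)$ makes exponentially decaying terms negligible compared with $|\xi|^2$. After one such wait, Lemma 5 gives $y\le C|\xi|^2$. Since $\dot h=O(\epsilon|\xi|^2)$, after a second wait (12) gives
$$v=h/\nu+O(\epsilon|\xi|^2).\tag{15}$$
Both estimates hold from $t_1$ until the trajectory leaves the region.

**Step 3: slow growth.** Fix $\delta_1\ll\epsilon$, and let $t_2$ be the first time after $t_1$ with $|X|=\delta_1$. Suppose that the trajectory is in the region and $|Y|\le\sqrt\epsilon|X|$. Then $h=(\gamma/2+O(\epsilon))|X|^2$, so $v>0$ by (15). The term $\langle\bar q_i,\bar k_1\rangle\bar k_1$ is $O(\epsilon|X|^3)$. Thus (11) gives
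$$\tfrac d{dt}|X|=\Big(\frac{\gamma^2}{2\nu}+O(\epsilon)\Big)|X|^3.\tag{16}$$

The remaining main terms of (11) do not increase the norm of the differences $\bar q_i-\bar k_i$, of the rows with $i>m+1$, or of $\bar k_1$. These norms therefore grow at rate at most $C\epsilon|X|^3$. Comparing with (16) and using (10), we get $|Y|\le(C\epsilon+o(1))|X|$.

By (13) and (16), $\pi(\eta)$ moves by at most $C\int|X|^4\le C\delta_1^2$. The distance from $\eta$ to $\mathcal Z$ is also $O(\delta_1^2)$. So both suppositions persist until $t_2$. Integrating (16) and using (14),
$$t_2-t_1=(1+O(\epsilon))\frac\nu{\gamma^2}\Big(|X(t_1)|^{-2}-\delta_1^{-2}\Big)\asymp\alpha^{-2+2\gamma\cos\psi}.$$

**Step 4: the loss.** In the region, $L\ge L_1-C|\xi|^2$. So for small $\alpha$ the loss exceeds $L_1-\delta$ until $|X|$ has doubled. By (16), this already takes time $\asymp|X(t_1)|^{-2}$.

For the upper bound, note that $L(t_1)=L_1+o(1)$. During the last doubling of $|X|$, the weights move at least $c\delta_1$ in time at most $C\delta_1^{-2}$. By Cauchy–Schwarz, the loss drops by $\int|\dot\theta|^2\ge c\delta_1^4$. Hence $T_\alpha(L_1-\delta)\le t_2$ whenever $\delta<c\delta_1^4/2$. Since $t_1=O(1/\alpha)$ is of lower order, (ii) follows. ∎

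## B Deferred Proofs from Section 4

The limiting direction of the cubic flow does not depend on the scale of $\theta_0$. In this appendix we start that flow from $\theta_0/\sqrt D$.

### B.1 Proof of Theorem 2

Put $\varepsilon=m\gamma^2=(r-1)/K$. By assumption, $\gamma\log D\le\varepsilon\log D=O(1)$. Let $x=(v,u_1)$ and $P=[k_1,\ell]$. Let $Q',W',u'$ consist of rows $2,\dots,m+1$ of $Q,W,u$. With $f=\gamma Q'^\top u'$ and $h=\gamma\langle Q',W'\rangle$, the cubic flow is
$$\begin{aligned}\dot q_1&=Px,&\dot P&=q_1x^\top+[0,f],&\dot x&=P^\top q_1+(h,0),\\\dot Q'&=\gamma(vW'+u'\ell^\top),&\dot W'&=\gamma vQ',&\dot u'&=\gamma Q'\ell.\end{aligned}$$

Let $\Pi$ project onto the span of the initial $q_1,k_1,\ell$, and put
$$y=|u'|+|Q'\Pi|+|W'\Pi|+|(I-\Pi)[q_1,P]|.$$
Define $g=\sqrt D\,(x+P^\top q_1/\sqrt2)$ at time zero. Given $q_1$, this is an isotropic Gaussian vector. Hence $g_2/g_1$ is standard Cauchy.

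Standard Gaussian estimates give the following bounds at time zero. Their probability is arbitrarily close to one if the constants and $K$ are large.

- The Gram matrix of $q_1,k_1,\ell$ is $I+O(D^{-1/2})$, $|x|=O(D^{-1/2})$, and $|g|\asymp1$.
- $\|Q'\|,\|W'\|\le3$, and $|Q'|^2,|W'|^2=m+O(1)$.
- $y=O(\sqrt{m/D})$ and $h=O(\sqrt{\varepsilon/D})$.

We work on this event. Constants do not depend on $K$ or $D$.

**Step 1: an equation for $x$.** Consider times $t\le\log D$ at which $S=\int_0^t|x|$ is below a fixed constant. While $\int|f|\le1$, Grönwall's inequality bounds $|q_1|+|P|$, and then $\|Q'\|+\|W'\|+|u'|$. The equations then give $\dot y\le C(|x|+\gamma)y$. So $y=O(\sqrt{m/D})$ and $|f|=O(\sqrt{\varepsilon/D})$, which shows that $\int|f|\le1$ persists.

We have $|h|\le C\gamma m=O(1)$. The derivatives of $|W'|^2$ and $|Q'|^2$ are $2vh$ and $2vh+2\langle f,\ell\rangle$, so both norms squared remain $m+O(1)$. Since $|W'\ell|\le Cy$,
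$$\dot h=\gamma^2\big(v(|Q'|^2+|W'|^2)+u'^\top W'\ell\big)=(2\varepsilon+O(\gamma^2))v+O(\varepsilon/D).$$
Hence $h=O(\varepsilon S)+o(D^{-1/2})$.

The derivatives of $|q_1|^2-|x|^2$ and $P^\top P-xx^\top$ are $O(|x||h|+|f|)$. So these quantities equal $1$ and $I$, up to $O(\varepsilon S^2+D^{-1/2}\log D)$. Substituting into $\ddot x=(|q_1|^2I+P^\top P)x+(\dot h,\langle f,q_1\rangle)$ gives
$$\ddot x=\big(\Omega^2+2|x|^2I+O(\varepsilon S^2+\gamma^2+D^{-1/2}\log D)\big)x+o(D^{-1/2}),\tag{17}$$
where $\Omega=\operatorname{diag}(\sqrt{2+2\varepsilon},\sqrt2)$.

**Step 2: linear growth.** Fix a small $\delta$, and define $t_\delta$ by $D^{-1/2}e^{\sqrt2t_\delta}=\delta$. For $t\le t_\delta$ we have $\|e^{\Omega t}\|\le Ce^{\sqrt2t}$.

While $|x|\le C_1D^{-1/2}e^{\sqrt2t}$, the perturbation of $\Omega^2$ in (17) has integral $O(C_1^2\delta^2)+o(1)$. For $C_1$ large and $\delta$ small, variation of constants shows that this bound persists. It also gives
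$$x(t_\delta)=\tfrac\delta2\big(g^*+O(\delta^2)+o(1)\big),\qquad\dot x(t_\delta)=\tfrac\delta{\sqrt2}\big(g^*+O(\delta^2)+o(1)\big),$$
where $g^*=(D^{\varepsilon/4}g_1,\,g_2)$. Here we used $(\sqrt{2+2\varepsilon}-\sqrt2)\,t_\delta=\frac\varepsilon4\log D+o(1)$.

**Step 3: nonlinear growth.** Fix a large $A$. On bounded intervals after $t_\delta$, and until $|x|=A$, equation (17) is an $o(1)$ perturbation of the central-force equation
$$\ddot x=2(1+|x|^2)x.$$
For this equation, $|x|$ increases and is at least $c\delta e^{t-t_\delta}$. So it reaches $A$ in bounded time. The angular momentum is constant and equals $O(\delta^4)+o(1)$. Hence $x$ turns through an angle $O(\delta^2)+o(1)$.

Conservation of energy gives $|\dot x|^2=2|x|^2+|x|^4+O(\delta^2)$. When $|x|=A$, we therefore have, up to $o(1)$,
$$q_1^\top Px=\langle x,\dot x\rangle=A^3+O(A),\qquad|q_1|^2=A^2+1,\qquad|P|^2=A^2+2.$$
With $3\varrho^2=|q_1|^2+|P|^2+|x|^2$, it follows that $q_1^\top Px/\varrho^3=1-O(A^{-2})$.

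**Step 4: blow-up.** In the time $\int\varrho\,dt$, the point $(q_1,P,x)/\varrho$ performs spherical gradient ascent on $q_1^\top Px$. The forcing is at most
$$(|f|+|h|)/\varrho^2\le\gamma|(Q',W',u')|^2/\varrho^2.$$
The numerator on the right starts at $2(r-1)+o(1)$, and its logarithm grows at rate $O(\gamma)$. Near the maximizers, $\log\varrho$ grows at rate at least $1/2$. So the forcing has integral $O(A^{-2})$. By Lemma 5, the normalized point stays near the maximizers and moves by $O(1/A)$.

The constants in Lemma 5 do not depend on $D$. Indeed, its hypothesis is a pointwise, rotation-invariant inequality involving three vectors, so it reduces to $D=3$.

Let $K\to\infty$, and then $\delta\to0$ and $A\to\infty$. We obtain
$$\psi-\arctan\big(D^{-\varepsilon/4}|g_2/g_1|\big)\to0\quad\text{in probability.}$$
The factor $D^{\varepsilon/4}$ is bounded and equals $(1+o(1))d^{\varepsilon/4}$. The Cauchy law of $g_2/g_1$ now gives the theorem. ∎

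### B.2 Proof of Theorem 3

Keep only the first $p$ rows of $Q$, $W_x$ and $u$. The cubic flow is
$$\dot Q=vW_x+u\ell^\top,\qquad\dot W_x=vQ,\qquad\dot u=Q\ell,\qquad\dot\ell=Q^\top u,\qquad\dot v=\langle Q,W_x\rangle.$$
It satisfies $\ddot v=(|Q|^2+|W_x|^2)v+u^\top W_x\ell$, and it conserves $|Q|^2+|W_x|^2-2v^2-|u|^2$. Put
$$a=\|Q\|+\|W_x\|,\qquad b=|u|+|\ell|,\qquad y=|u|+|Q\ell|+|W_x\ell|,\qquad v_\pm=v\pm\dot v/\sqrt{2p}.$$
For large $p$ and suitable constants, the following hold at time zero with probability arbitrarily close to one, after a sign change:
$$a,b\le6,\quad|Q|^2+|W_x|^2=2p+O(1),\quad y=O(\sqrt{p/D}),\quad|v_\pm|\le CD^{-1/2},\quad v_+\ge cD^{-1/2}.$$

**Step 1: $v$ grows first.** Run until $|v|=100$ or $\max(a,b)=7$. During this stage $\dot y\le Cy$, so
$$\dot v_\pm=\pm\sqrt{2p}\,v_\pm+O\big(|v|/\sqrt p+D^{-1/2}e^{Ct}\big).$$
While $v_+\ge cD^{-1/2}e^{\sqrt p\,t}$ and $|v_-|\le Cv_+$, the error is $O(v_+)$. Then
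$$\dot v_+=(\sqrt{2p}+O(1))v_+,\qquad|v_-|\le CD^{-1/2}+Cv_+/\sqrt p,$$
so both conditions persist for large $p$.

The stage therefore lasts at most $\log(C\sqrt D)/\sqrt p$. It has $\int|v|=O(p^{-1/2})$ and $\int y\le D^{-1/2+o(1)}$. Since $\dot a+\dot b\le C(|v|+y)$, with the same bound for each term, neither $a$ nor $b$ reaches $7$. The stage ends with $v=100$ and $\dot v=(100+o(1))\sqrt{2p}>v^2$.

**Step 2: $v$ stays ahead.** For $v>0$ we have $\dot a\le va+b^2$, $\dot b\le ab$, and
$$\tfrac d{dt}(\dot v-v^2)=v|Q-W_x|^2+u^\top W_x\ell\ge-ab^2.$$
Put $\hat a=a/v$, $\hat b=b/v$ and $j=\max(0,1-\dot v/v^2)$. In the time $s=\int v\,dt$, measured from the end of Step 1,
$$\hat a'\le j\hat a+\hat b^2,\qquad\hat b'\le(\hat a+j-1)\hat b,\qquad j'\le-2(1-j)j+\hat a\hat b^2.$$
Initially $\hat a,\hat b\le0.07$ and $j=0$. While $\hat a,j\le1/4$, we get $\hat b\le0.07e^{-s/2}$. Then $j$, $\int j$ and $\int\hat b^2$ are at most $0.005$, so $\hat a\le0.08$. These bounds therefore persist until blow-up.

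**Step 3: convergence.** The limit $\omega_*$ of Lemma 1 thus has $\|Q\|\le0.08$ and $|Q|=1$. Its matrix $Q$ is not of rank one, so $u=0$, $\ell=0$, $v=1$ and $W_x=Q$.

At this point the Hessian of $N$ splits into a $(u,\ell)$ block of norm $\|Q\|<1$, the Hessian of $v\langle Q,W_x\rangle$, and a zero block. The form $v\langle Q,W_x\rangle$ is the one treated after Lemma 1, with scalar $x$. So $\omega_*$ is nondegenerate. By (F3), $Q$ almost surely has rank $p$.

By Lemma 2, $\Gamma$ lies in the invariant subspace where $u=0$, $\ell=0$, and $W_x=Q$ has the singular vectors of this limit. It therefore solves (9) with all $p$ values $\lambda_i$ positive, and its loss tends to zero. Hence $T_\alpha(\delta)=t_\alpha+O(1)$ for every $\delta\in(0,p/2)$. ∎

## C Miscellaneous Results

We use the following facts about smooth vector fields.

**(F1)** [11] A bounded gradient trajectory of an analytic function, on Euclidean space or a sphere, converges to a critical point.

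**(F2)** [12, 13] The points that converge to some equilibrium having an eigenvalue with positive real part form a null set.

**(F3)** [14, 15] Suppose that along a manifold of equilibria, all eigenvalues normal to the manifold have negative real part. Then nearby trajectories converge to it exponentially, and the limit is a $C^1$ function of the starting point. This function is the identity on the manifold, hence a submersion near it. So the points that converge to a null subset of the manifold form a null set.

**(F4)** [12] The trajectories that converge exponentially to an equilibrium in backward time form its unstable manifold. This manifold is tangent to the generalized eigenspace of the eigenvalues with positive real part. By uniqueness, it lies in every invariant submanifold through the equilibrium whose tangent space contains that eigenspace.

**Lemma 5.** *Let $F\ge0$ be smooth and satisfy $c_0\sqrt F\le|\nabla F|\le C_0\sqrt F$ on an open subset of Euclidean space or a sphere. While a solution of $\dot x=-\nabla F(x)+f(t)$ stays in that set,*
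$$\sqrt{F(x(t))}\le e^{-ct}\sqrt{F(x(0))}+C\int_0^te^{-c(t-t')}|f(t')|\,dt',$$
$$\int_0^t\big(\sqrt F+|\dot x|\big)\le C\Big(\sqrt{F(x(0))}+\int_0^t|f|\Big),$$
*where $c,C$ depend only on $c_0,C_0$. The hypothesis holds near a nondegenerate minimum of value zero, and there $\sqrt F$ is comparable to the distance from $\{F=0\}$.*

*Proof.* The function $\sqrt F$ is locally Lipschitz. At almost every time,
$$\tfrac d{dt}\sqrt F\le-\tfrac12c_0^2\sqrt F+\tfrac12C_0|f|.$$
This gives the first bound. Integrating it and using $|\dot x|\le C_0\sqrt F+|f|$ gives the second. The last claim follows from a Taylor expansion normal to the manifold of minima. ∎
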